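# Douglas-Rachford Splitting for Optimal Transport: Exponentially Many Supports and Hardness of Rate Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for DROT, the Douglas-Rachford method for optimal transport of Mai, Lindbäck and Johansson, run in exact arithmetic with a constant penalty from its default starting point. First, on problems with three sources and $n$ targets, DROT can pass through $2^{\Omega(n)}$ distinct supports, for every penalty up to a prescribed bound. This is optimal up to the constant in the exponent. Second, there is a single $n\times n$ problem on which the support changes $2^{\Omega(n)}$ times for every positive penalty. Third, if $r$ is the best linear convergence factor of a run, then approximating $1/(1-r)$ is PSPACE-hard, even within nearly exponential factors and at the default penalty. All instances have polynomial bit size, but their marginals are nonuniform and their data involve exponentially separated scales.

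## 1 Introduction

This paper concerns the discrete optimal transport (OT) problem
$$
\min_{X\ge 0}\ \langle C,X\rangle\quad\text{subject to}\quad X\mathbf 1_n=p,\quad X^\top\mathbf 1_m=q. \tag{1}
$$
Mai, Lindbäck and Johansson [1] showed that Douglas-Rachford (DR) splitting can be applied to (1) at the per-iteration cost of Sinkhorn's method. Their algorithm, DROT, has an $O(1/k)$ ergodic rate and a global linear rate. Two of their guarantees are hard to use quantitatively. They appeal to finite identification of an optimal support, without bounding how often the support changes beforehand. They also remark that their linear convergence factor is difficult to estimate.

There is good reason to hope for more. The constraint matrix of (1) is fixed and totally unimodular. Moreover, DROT is an affine iteration for as long as its support is constant, so a long phase can be skipped by repeated squaring. If the number of phases were polynomial, a slow run could be both shortened and predicted. We show that there can be exponentially many phases, and that prediction is PSPACE-hard.

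### 1.1 Related work

**Identification and rates.** Finite identification for DR is studied in [2, 3], and for regularized OT in [4]. For restarted PDHG on OT, Lu and Yang [5] prove a data-independent local rate and a global bound that grows with the inverse precision of the data. Our Lemma 2 is an estimate of that kind. Cole et al. [6] exhibit unbounded Hoffman constants for totally unimodular programs, and avoid them with a different algorithm. A large constant can come from a single long phase, so it says little about the number of phases.

**Trajectories of splitting methods.** The straight and spiral motions within a phase are described in [7, 8], and line search along the residual is proposed in [9]. Kang and Yang [10] study slow regions of such methods on conic programs. We are not aware of a superpolynomial lower bound on the number of supports for DR on OT.

**Worst-case constructions.** Exponential examples are classical for the simplex method [11], including on networks [12], and were recently obtained for the active-set method [13]. Disser and Skutella [14] and Fearnley and Savani [15] show that simplex trajectories are hard to predict. Chatziafratis et al. [16] do so for online gradient descent. Our third theorem follows this tradition, with the restriction that the computation must be encoded in $p$, $q$ and $C$ alone. The idea of restarting a subsystem from a much larger scale also appears in Chazelle's lower bounds for averaging systems [17].

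### 1.2 Contributions

All results concern exact DROT with a constant penalty $\rho$ and $X_0=pq^\top$, on instances of polynomial bit size.

- We construct $3\times n$ problems on which DROT visits $2^{(n-4)/6}$ distinct supports, for all $\rho$ up to any prescribed bound (Theorem 1).
- We construct $n\times n$ problems on which the support changes at least $2^{(n-11)/10}-1$ times for every $\rho>0$ (Theorem 2).
- We show that the convergence factor of a run, and the time to reach an exponentially small tolerance, are PSPACE-hard to approximate. One reduction covers an exponentially wide range of penalties (Theorem 3).

## 2 Background

**Notation.** Norms are Euclidean or Frobenius unless marked, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $(\mu\oplus\nu)_{ij}=\mu_i+\nu_j$. The orthogonal projection onto matrices with zero row and column sums is $\Pi$. Its complement $\Pi^\perp$ projects onto the matrices $\mu\oplus\nu$. An instance is *normalized* if $p,q$ are probability vectors, $C\ge0$ and $\|C\|_\infty=1$. For such instances, the default penalty in [1] is $\rho_0/(m+n)$, for example with $\rho_0=2$.

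**OT and optimality conditions.** A *plan* is a feasible point of (1), and a *slack* is a nonnegative matrix $C-\mu\oplus\nu$. A plan and a slack are both optimal exactly when they are *complementary*, that is, have disjoint supports. We denote the sets of optimal plans and slacks by $\mathcal P$ and $\mathcal D$.

**Douglas-Rachford splitting.** Let $Y_k$ be the governing sequence in [1], and put $W_k=Y_k-\rho C$. Every matrix splits as $W=X-\rho S$, with $X=[W]_+$ and $S=[-W]_+/\rho$. If $\bar X$ is any matrix with marginals $p,q$, then DROT reads
$$
W_{k+1}=T(W_k):=W_k-R(W_k),\qquad R(W)=\Pi^\perp(X-\bar X)-\rho\,\Pi(S-C), \tag{2}
$$
and $X_{k+1}=[W_k]_+$. The fixed points of $T$ form the set $\mathcal P-\rho\mathcal D$. Changing $p$, $q$ or $C$ adds a constant to $T$.

Since $T(W)=\Pi X-\rho\Pi^\perp S+\text{const}$, Pythagoras' theorem gives
$$
\|T(W)-T(W')\|^2+\|R(W)-R(W')\|^2+2\rho\big(\langle X,S'\rangle+\langle X',S\rangle\big)=\|W-W'\|^2. \tag{3}
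$$
Thus $T$ is nonexpansive, and $d_k:=\operatorname{dist}(W_k,\operatorname{Fix}T)$ is nonincreasing.

In the proofs, the marginals have total mass $M$, and $W_0=pq^\top/M-\rho C$. Then $W_k/M$ is the default run on the normalized instance with penalty $\rho\|C\|_\infty/M$.

**Projected gradient flows.** Let $P=\{x\in\mathbb R^N:\langle a_l,x\rangle\le \gamma_l,\ l=1,\dots,J\}$ with $a_l\in\{0,\pm1\}^N$. The *flow* of a *force* $F\in\mathbb R^N$ is a Lipschitz curve in $P$ with $\dot x=F-\sum_l\lambda_la_l$. The multipliers $\lambda_l$ are nonnegative and vanish on inequalities that are not tight. We use the following standard facts (cf. [18]).

**Lemma 1.** *The flow from each point of $P$ exists, is unique, and has at most $2^J$ linear pieces. Its speed is at most $\|F\|$. On each piece, the multipliers can be chosen constant and at most $N!\,\|F\|$. The value $\langle F,x\rangle$ is nondecreasing, and the flow is at rest exactly at its maximizers over $P$.*

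By uniqueness, a proposed trajectory can be verified by checking feasibility and exhibiting multipliers.

## 3 Lower bounds for Douglas-Rachford splitting

We start from an instance with large optimal faces and perturb it slightly. DROT quickly approaches these faces and then drifts along them. Our constructions control this drift.

### 3.1 Derivation of the slow dynamics

A *base instance* $(p^0,q^0,C^0)$ has positive integer marginals, a nonnegative rational cost and optimal value zero. Let $\mathcal P^0,\mathcal D^0$ be its optimal sets. A *symmetry* is a permutation of rows and columns, possibly with a transposition, that preserves the base instance. We run DROT on
$$
C=C^0+\eta c,\qquad p=p^0+\eta\, g\mathbf 1,\qquad q=q^0+\eta\, g^\top\mathbf 1, \tag{4}
$$
where $c$ and $g$ are matrices.

Fix an integer $\Gamma\ge\max\{2^{(mn)^2},2^L\}$, where $L$ is the parameter in the theorems below ($L=1$ in Theorem 2). We take $\Gamma$ to bound all numbers in the construction and their common denominator. The only exceptions are the denominators of $\eta$ and of one further parameter $\zeta$ in Appendix D. We write $a\lesssim b$ if $a\le\Gamma^{O(1)}b$ with an absolute exponent. Finally, $1/\eta$ is a sufficiently large constant power of $\Gamma$.

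A *guide* consists of the following objects:

- continuous piecewise linear curves $X(t)\in\mathcal P^0$ and $S(t)\in\mathcal D^0$, $t\ge0$, with $\lesssim1$ pieces;
- matrices $s(t)$ and $\xi(t)$ of norm $\lesssim1$, constant on the pieces of $X$ and $S$, respectively.

We require that
$$
\dot X=\Pi(s-c),\qquad \dot S=\Pi^\perp(\xi-g), \tag{5}
$$
and that $X(t)+\eta\xi(t')$ and $S(t')+\eta s(t)$ be nonnegative and complementary for all $t,t'$. The guide defines the sequence
$$
\hat W_k=X(t)+\eta\xi(t')-\rho\big(S(t')+\eta s(t)\big),\qquad t=k\rho\eta,\quad t'=k\eta/\rho .
$$

**Proposition 1 (Tracking).** *Let $\rho>0$, and assume that $g$ is integral if $\rho<\sqrt\eta$. There are $k_0$ and $(X^0,S^0)\in\mathcal P^0\times\mathcal D^0$ such that every guide starting at $(X^0,S^0)$ satisfies*
$$
\|W_{k_0+k}-\hat W_k\|\lesssim(1+\rho)\eta^{1/3}\qquad\text{for all }k\ge0 .
$$
*The matrix $S^0$ is invariant under all symmetries, and $X^0$ under those that preserve $(p,q)$. If $\rho\ge\sqrt\eta$, then $k_0=\lceil\eta^{-2/3}\rceil$.*

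### 3.2 Number of supports

**Theorem 1 (Three sources).** *For all integers $d,L\ge1$, there is a normalized $3\times(6d+4)$ instance, of bit size polynomial in $d$ and $L$, with $d$ marked entries and the following property. For every $\rho\in(0,2^L]$ and $\sigma\in\{0,1\}^d$, there are $2^L$ consecutive iterations in which the $i$th marked entry of $X_k$ is positive if $\sigma_i=1$ and zero if $\sigma_i=0$.*

A $3\times n$ matrix has at most $2^{3n}$ supports, so the worst-case number is $2^{\Theta(n)}$. In contrast, OT with three sources can be solved in $O(n)$ arithmetic operations [19].

The proof treats each target as a rechargeable battery connecting two sources. A discharging battery recharges weaker ones, while two equal and opposite batteries discharge without affecting the others. Four batteries can therefore make a weaker system perform its whole run twice.

This example leaves open whether a very large penalty could help. Combining it with a counter in the dual variables removes that possibility.

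**Theorem 2 (Every penalty).** *For every $d\ge1$, there is a normalized $n\times n$ instance with $n=10d+11$, of bit size polynomial in $d$, on which the support of $X_k$ changes at least $2^d-1$ times for every $\rho>0$.*

Theorem 2 counts changes of support, rather than distinct supports. It shows that an implementation which follows DROT phase by phase takes exponential time, even if it is given the best constant penalty and crosses each phase in one operation.

### 3.3 Convergence factor

The linear rate in [1] has the form $d_k\le d_0r^k$. The best factor for a given run, and the corresponding iteration count, are
$$
r^\star=\sup_{k\ge1}(d_k/d_0)^{1/k},\qquad N_\epsilon=\min\{k:d_k\le\epsilon\}.
$$

**Theorem 3 (Hardness).** *Given a quantified Boolean formula $\psi$ and an integer $L\ge1$, one can compute in time polynomial in $|\psi|$ and $L$ a normalized OT instance, a rational $\epsilon>0$ and an integer $K$, of total bit size at most $L\cdot\operatorname{poly}(|\psi|)$, such that for every $\rho\in[2^{-L},2^L]$:*

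1. *if $\psi$ is true, then $1/(1-r^\star)\le K$ and $N_\epsilon\le K$;*
2. *if $\psi$ is false, then $1/(1-r^\star)\ge2^LK$ and $N_{2\epsilon}\ge2^LK$.*

Take $L$ to be a large power of $|\psi|$. Then, for each fixed $\delta>0$, approximating $1/(1-r^\star)$ within a factor $2^{z^{1-\delta}}$ on inputs of $z$ bits is PSPACE-hard, also at the default penalty. Unless P = PSPACE, every efficiently computable replacement for the factor in [1] is this loose on some instances.

Distinguishing $N_\epsilon\le K$ from $N_{2\epsilon}\ge2^LK$, for rational $\rho$, is PSPACE-complete. Indeed, by (3), rounding errors accumulate at most additively, so polynomially many bits suffice to simulate $K$ steps.

## 4 Conclusions

The fixed, totally unimodular structure of OT does not make the trajectory of DROT simple. Three sources suffice for exponentially many supports. On general instances, no constant penalty avoids exponentially many support changes, and the convergence factor is PSPACE-hard to estimate.

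These effects occur at exponentially fine scales, so they do not conflict with the good performance at moderate accuracy reported in [1]. We leave open the case of uniform marginals, and whether an $n\times n$ problem can produce $2^{\Omega(n^2)}$ supports.

## A Proofs of the auxiliary results

### A.1 Proof of Lemma 1

The normal cone map is monotone, so the distance between two flows cannot increase. This gives uniqueness.

At $x\in P$, let $v$ be the projection of $F$ onto the tangent cone. Equivalently, $v$ is the unique shortest vector in $F-N_P(x)$. Then $F-v\perp v$, so $\|v\|,\|F-v\|\le\|F\|$ and $\langle F,v\rangle=\|v\|^2$. Also, $v=0$ exactly at maximizers.

Write $F-v$ as a positive combination of linearly independent normals of tight inequalities. Cramer's rule bounds the coefficients by $N!\,\|F\|$. By orthogonality, these inequalities remain tight along $x+tv$.

If the ray leaves $P$ at $x'$, then $v$ lies in $F-N_P(x')$ but is not tangent there. The next velocity is therefore strictly shorter. The velocity depends only on the tight set, so there are at most $2^J$ pieces. ∎

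### A.2 A rate for data on a grid

Consider systems $Az\le b$ with coefficients in $\{0,\pm1\}$ and at most $mn$ variables. There is $H_0\lesssim1$, depending only on $m,n$, with two properties.

- **(H1)** If the system is solvable and $z$ violates each inequality by at most $\nu$, then a solution lies within $H_0\nu$ of $z$.
- **(H2)** If $b$ has entries in $\delta\mathbb Z$ and some $z$ violates each inequality by less than $\delta/H_0$, then the system is solvable.

The first is Hoffman's bound [20, Theorem 10.5]. For the second, an infeasible system has an integer Farkas certificate with at most $mn+1$ nonzero entries, each at most $(mn)!$.

**Lemma 2.** *Let $p,q$ have entries in $\delta_1\mathbb Z$, and let $C$, of any sign, have entries in $\delta_2\mathbb Z$. Put $\omega=\min\{\delta_1,\rho\delta_2\}$. There is $H\lesssim1$, depending only on $m,n$, such that every orbit of $T$ satisfies $d_{k+1}\le d_k-\min\{d_k,\omega\}/H$.*

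*Proof.* Let $W_k=X-\rho S$, with nearest fixed point $X^\star-\rho S^\star$. Put $G=\rho\langle X,S^\star\rangle+\rho\langle X^\star,S\rangle$ and $R=R(W_k)$. By (3),
$$
d_k^2-d_{k+1}^2\ge\|R\|^2+2G .
$$

Let $E$ be the set of entries with $S^\star_{ij}<\delta_2/H_0$. By (H2), some slack vanishes on $E$. Hence all plans supported in $E$ are optimal, and $X^\star$ is such a plan. The entries of $X$ outside $E$ are at most $H_0G/(\rho\delta_2)$, and its marginal errors are $\lesssim\|R\|$. By (H1), $\operatorname{dist}(X,\mathcal P)\lesssim\|R\|+G/\omega$.

Similarly, some plan vanishes on $E'=\{(i,j):X^\star_{ij}<\delta_1/H_0\}$. All slacks supported in $E'$ are optimal, and $S^\star$ is one. The entries of $S$ outside $E'$ are at most $H_0G/(\rho\delta_1)$, and $S$ lies within $\|R\|/\rho$ of some $C-\mu\oplus\nu$. Thus $\rho\operatorname{dist}(S,\mathcal D)\lesssim\|R\|+G/\omega$.

It follows that $d_k\lesssim\|R\|+G/\omega$, so $d_k^2-d_{k+1}^2\gtrsim d_k\min\{d_k,\omega\}$. The claim follows from $d_k+d_{k+1}\le2d_k$. ∎

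### A.3 Proof of Proposition 1

By (2) and (5), $T(\hat W_k)=\hat W_k+\rho\eta\dot X-\eta\dot S$. This equals $\hat W_{k+1}$ unless the step crosses a breakpoint. There are $\lesssim1$ such steps, and each has error $\lesssim(1+\rho)\eta$. By nonexpansiveness, it suffices to find $k_0,X^0,S^0$ with
$$
\|W_{k_0}-(X^0-\rho S^0)\|\lesssim(1+\rho)\eta^{1/3}. \tag{6}
$$

*Case $\rho\ge\sqrt\eta$.* Consider the default run on the base instance. Since $C^0\in\mathcal D^0$, its initial distance to the fixed points is $\lesssim1$. Lemma 2 applies with $\omega\gtrsim\sqrt\eta$, so this distance is at most $\eta$ after $k_0=\lceil\eta^{-2/3}\rceil$ steps.

Let $X^0-\rho S^0$ be the nearest fixed point at that time. It is invariant under all symmetries, because the run is. The two starting points differ by $\lesssim(1+\rho)\eta$, and so do the two operators. Summing these differences over $k_0$ steps gives (6).

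*Case $\rho<\sqrt\eta$.* Compare instead with the default run on $(p,q,C^0)$, for which $\omega\gtrsim\min\{\rho,\eta\}$. Its optimal slacks have norm $\lesssim1$, since they satisfy $\langle pq^\top,S\rangle\le\langle pq^\top,C^0\rangle$. After $k_0=\lceil\eta^{-1/6}/\min\{\rho,\eta\}\rceil$ steps, this run is within $\eta$ of its nearest fixed point $X^\star-\rho S^\star$. It differs from the true run by $\lesssim k_0\rho\eta\lesssim\eta^{1/3}$.

Apply (H2) and (H1) to the plans with marginals $p^0,q^0$ that are complementary to $S^\star$. They show that $X^\star$ is within $\lesssim\eta$ of $\mathcal P^0$. Let $X^0$ be its projection onto $\mathcal P^0$, and let $S^0=C^0$. These have the stated invariance. Since $\rho\|S^\star-C^0\|\lesssim\sqrt\eta$, (6) holds. ∎

## B Proof of Theorem 1

### B.1 Networks with three nodes

Take a directed multigraph on $\{1,2,3\}$ with $n$ arcs, in which every pair of nodes is joined. Arc $j$ has tail $j^-$, head $j^+$, an even capacity $u_j>0$ and an integer force $f_j\ge0$.

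The base instance has one row per node and one column per arc. Column $j$ has mass $u_j$. Its cost is $0$ at the two endpoints and $1$ at the third node. The mass of a node is half the total capacity of its incident arcs. We set $g=0$ and $c_{j^-,j}=2f_j$, with all other entries of $c$ zero.

The plans in $\mathcal P^0$ have $X_{j^-,j}=x_j$ and $X_{j^+,j}=u_j-x_j$, where $0\le x\le u$ and $x-u/2$ is a circulation. We call $x_j$ the *charge* of arc $j$. The arc is *empty* if $x_j=0$ and *full* if $x_j=u_j$. The plan $x=u/2$ has connected support, so $\mathcal D^0=\{C^0\}$.

Let $x(t)$ be the flow of the force $-f$ on this polytope. The *current* $v=-\dot x$ is the unique circulation for which there are potentials $\pi\in\mathbb R^3$ with
$$
v_j=\operatorname{clip}_j(f_j+\pi_{j^-}-\pi_{j^+}). \tag{7}
$$
Here $\operatorname{clip}_j$ is $\min\{\cdot,0\}$ for an empty arc, $\max\{\cdot,0\}$ for a full arc, and the identity otherwise.

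This flow gives a guide with $S=C^0$ and $\xi=0$. Indeed, put $e_j=f_j+\pi_{j^-}-\pi_{j^+}-v_j$ and $s=c+\dot X+(2\pi)\oplus\nu$. Then $s_{j^-,j}-s_{j^+,j}=2e_j$, so we can choose $\nu$ to make
$$
s_{j^-,j}=2[e_j]_+,\qquad s_{j^+,j}=2[-e_j]_+ .
$$
Complementarity follows from (7), and the size bounds follow from Lemma 1.

Put $Q=2(n+1)^2$ and fix a scale $\varphi>0$. An arc is *weak* if its force is at most $\varphi/Q^2$. Arcs of force at least $\varphi$ are *idle* if they are empty, or if they come in disjoint pairs of opposite nonempty arcs with equal forces.

**Lemma 3.** *Suppose each pair of nodes is joined by an arc of force zero that is neither empty nor full.*

1. *If all arcs are idle or weak, then all potential differences are at most $\varphi/2$ in absolute value. They vanish if the weak arcs have force zero.*
2. *Suppose all arcs are idle or weak, except for one nonempty arc $a\to b$ of force $\varphi$, the driver. Let $o$ be the third node. Then the same bound $\varphi/2$ holds, and the driver has current in $[\varphi/2,\varphi]$. Weak arcs have current at most $\varphi$ in absolute value. Weak arcs $a\to b$, $a\to o$ and $o\to b$ gain charge at rate at least $\varphi/Q$ until full, and then stay full.*

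*In both cases, empty idle arcs stay empty.*

*Proof.* If potential differences are at most $\varphi$, an empty idle arc carries no current. An idle pair then carries the same net current as two unclipped arcs of force zero. We make these replacements and leave the driver unclipped. The bounds below justify both steps.

First set the weak forces to zero. In case 1, the potentials are constant. In case 2, the conducting arcs other than the driver form a resistor triangle with conductances in $[1,n]$. Its effective conductance $G$ between $a$ and $b$ lies in $[3/2,n]$. Hence
$$
\pi_b-\pi_a=\frac{\varphi}{1+G}\le\frac{2\varphi}5,\qquad \min\{\pi_o-\pi_a,\ \pi_b-\pi_o\}\ge\frac{\varphi}{(n+1)^2}=\frac{2\varphi}Q .
$$

Now restore the weak forces. Let $\Delta_j$ be the resulting change in $\pi_{j^-}-\pi_{j^+}$, and let $\Delta=\max_j|\Delta_j|$. The change in the currents is a circulation, so it is orthogonal to $(\Delta_j)_j$. The three unclipped arcs of force zero contribute at least $\Delta^2$ to this inner product. Each $\operatorname{clip}_j$ is monotone and $1$-Lipschitz, so every other arc contributes at least $-\Delta\varphi/Q^2$. Thus $\Delta\le n\varphi/Q^2$, and all claims follow from (7). ∎

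### B.2 The counter

Let $n=6d+4$. For $i=1,\dots,d$, put $\varphi_i=Q^{6i}$ and $U_i=Q^{10i}$. Level $i$ has four arcs:

| arc | direction | force | capacity |
|---|---|---|---|
| $A_i$ | $1\to3$ | $Q^4\varphi_i$ | $Q^3U_i$ |
| $B_i$ | $2\to3$ | $Q^2\varphi_i$ | $QU_i$ |
| $D_i$ | $2\to1$ | $\varphi_i$ | $U_i$ |
| $E_i$ | $1\to2$ | $\varphi_i$ | $Q^2U_i$ |

We add three kinds of arcs:

- a *starter* $1\to2$, of force $Q^{6d+6}$ and capacity $2Q^4U_d$;
- copies of all $A_i$ and $B_i$ with nodes $1$ and $2$ exchanged, of the same capacities and force zero;
- one *ground* arc for each pair of nodes, of force zero and capacity $4V$, where $V$ is the total capacity of all non-ground arcs.

Exchanging nodes $1$ and $2$ is a symmetry that fixes the columns of the arcs between them. In the plan $X^0$ of Proposition 1, those arcs are therefore half charged. Conservation at nodes $1$ and $2$ puts the other two ground charges within $V/2$ of $2V$.

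Until a ground arc reaches a bound, the ground displacements form an electrical flow on a triangle that balances the displacements of the other arcs. Each is thus at most $V$. The ground charges consequently stay in $[V/2,7V/2]$, and the standing assumption of Lemma 3 always holds.

Level $i$ is *in state 1* if $A_i,B_i$ are empty and $D_i,E_i$ are nonempty. It is *in state 0* if all four are empty. Put $\tau_i=Q^{4i+3}$.

**Lemma 4.** *Let $0\le i\le d$. Suppose that, throughout $[t,t+\tau_i)$, the starter is empty and each level above $i$ is in a fixed state. If $i\ge1$, suppose also that $A_i$ is full at time $t$. Then this interval contains $2^i$ disjoint intervals of length $3$ on which the states of levels $i,\dots,1$ are constant and run through $\{0,1\}^i$ in decreasing binary order.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, write $U=U_i$. By Lemma 3, a driver of charge $z$ and force $\varphi$ empties in a time between $z/\varphi$ and $2z/\varphi$. Meanwhile, it fills every weak arc of capacity at most $z/Q$ that points in one of the three listed directions. The flow has five stages. Statements about $A_{i-1}$ are omitted when $i=1$.

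1. *$A_i$ drives.* It fills $B_i$ and $E_i$.
2. *$B_i$ drives.* It fills $D_i$ and $A_{i-1}$. The arc $E_i$ loses at most $2QU$.
3. *$D_i$ and $E_i$ form an idle pair.* By Lemma 3(1) at scale $\varphi_i$, both currents lie in $[\varphi_i/2,3\varphi_i/2]$. The arc $D_i$ empties after a time between $\frac23Q^{4i}$ and $2Q^{4i}$, and $E_i$ loses at most $3U$. Level $i$ is thus in state 1 for longer than $\tau_{i-1}$, and the induction hypothesis applies.
4. *$E_i$ drives.* Its remaining charge is at least $(Q^2-2Q-3)U\ge QU$, so it fills $A_{i-1}$ again.
5. *Level $i$ is in state 0.* It stays there by Lemma 3(1), and the induction hypothesis applies a second time.

The first four stages take time at most $3Q^{4i+2}\le\tau_i-\tau_{i-1}$. ∎

Initially, the starter drives and fills $A_d$. It then stays empty by Lemma 3(1). Hence Lemma 4 applies with $i=d$.

Call the middle third of each resulting interval a *window*. In a window the potentials are constant. Levels in state 1 discharge $D_i,E_i$ at rate $\varphi_i$, and nothing else moves. In particular, $\dot X$ is a constant integer matrix, and every moving entry of $X(t)$ is at least $1$.

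### B.3 Exact supports

We mark the entries $(2,D_i)$, which hold the charges of the arcs $D_i$. Fix $\sigma$ and the window with these states. After undoing the normalization, $\rho\lesssim1$, so the tracking error is $\lesssim\eta^{1/3}$. Marked entries with $\sigma_i=1$ are therefore positive throughout the window. It remains to show that the others become exactly zero.

Let $k_1$ be the first iteration of the window, and set $W'_k=W_{k_1+k}-k\rho\eta\dot X$. During the window, both $W'_k$ and $W_{k_1+k}$ are positive on the support of $\dot X$. Since $\Pi^\perp\dot X=0$, they have the same residual. Thus $W'_k$ is an orbit of $T'=T-\rho\eta\dot X$, which is the DR operator for the cost $C'=C+\eta\dot X$.

The guide point at the start of the window is a fixed point of $T'$. The entries of $C'$ lie in $\eta\mathbb Z$, so Lemma 2 applies with $\omega=\rho\eta$. It gives $\operatorname{dist}(W'_k,\operatorname{Fix}T')\le\rho\eta$ after $\lesssim1+\eta^{1/3}/(\rho\eta)$ steps. This is less than half the window, which has at least $1/(\rho\eta)-1$ iterations.

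Let $\sigma_i=0$. Every optimal slack for $C'$ is complementary to the guide's plan. It therefore vanishes at $(1,D_i)$ and at both endpoints of the ground arc between $1$ and $2$. These three entries form a $2\times2$ submatrix with $(2,D_i)$, so the slack there equals $2\eta\varphi_i$.

Every fixed point of $T'$ thus has the value $-2\rho\eta\varphi_i$ at $(2,D_i)$. Since $\dot X$ vanishes there, this entry of $W_{k_1+k}$ is negative throughout the second half of the window. That half has more than $2^L$ iterations. Finally, $\log\Gamma$ is polynomial in $d$ and $L$, and hence so is the bit size. ∎

## C Proof of Theorem 2

### C.1 Machines and resets

A *machine* is a force $F$ together with a polyhedron $P\subset\mathbb R^N$ given by inequalities $\pm x_i\pm x_j\le\gamma$ ($i\ne j$) and $\pm x_i\le\gamma$. We require that $0\in P$ and that some point satisfy all inequalities strictly. An *output* is a coordinate $o$ of force zero that occurs only in inequalities $x_j-o\le\gamma$. It never decreases along the flow.

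Let $\Phi\ge\max\{1,\|F\|_1\}$ and $\tau\ge1$. Let $I$ contain all coordinates, except possibly one output. Put
$$
\ell=4\Phi\tau,\qquad t_1=(4N+5)\tau,\qquad \ell'=\ell+6\Phi t_1 .
$$
The *reset* of the machine has two new coordinates $a,b$, with forces $2\Phi$ and $6\Phi$, and the new constraints
$$
|a|\le\ell,\qquad |x_i|+|a|\le\ell\quad(i\in I),\qquad |a|+|b|\le\ell'.
$$
It is again a machine. The coordinate $a$ squeezes $x_I$ to zero, and later $b$ pushes $a$ back.

**Lemma 5.** *Assume that the exempt output, if there is one, is initially nonnegative.*

1. *From any feasible state with $a=b=0$, we have $b=6\Phi t$ on $[0,t_1]$, and $(x,a)$ follows the flow of the machine without $b$. On $[t_1-1,t_1]$, we have $x_I=0$ and $a=\ell$.*
2. *If also $x_I(0)=0$, then on $[0,\tau]$ the vector $x$ follows its original flow, $a=2\Phi t$, and all new inequalities have slack at least $1$.*
3. *Start with $x_I=0$, $a=\ell$ and $b=\ell'-\ell$. Suppose the original flow from $x$ keeps $\|x_I\|_\infty\le\ell$. Then $x$ follows that flow, while $a=[\ell-2\Phi t]_+$ and $b=\ell'-a$. On $[1,\tau]$, all new inequalities except $a+b\le\ell'$ have slack at least $1$.*

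*Proof.* (1) Since $|a|\le\ell$, the motion $b=6\Phi t$ is feasible until $t_1$. Let $\varrho$ be the distance from $(x_I,a)$ to $(0,\ell)$. The constraints give $\varrho\le\sqrt{N+1}\,(\ell-a)$. The point with $x_I=0$, $a=\ell$ and the current output is feasible. Testing the normal cone against it gives
$$
\varrho\dot\varrho\le\langle F_I,x_I\rangle-2\Phi(\ell-a)\le-\Phi(\ell-a)\le-\Phi\varrho/\sqrt{N+1}.
$$
Hence $\varrho=0$ from time $(N+1)\ell/\Phi=t_1-\tau$ on.

(2) The proposed motion has $|x_i|+a\le3\Phi\tau$ and $a+b\le8\Phi\tau$.

(3) Until time $2\tau$, put the multiplier $4\Phi$ on $a+b\le\ell'$. Afterwards, also put $2\Phi$ on $-a+b\le\ell'$. Feasibility and the slack bounds follow from $|x_i(t)|\le\min\{\Phi t,\ell\}$. ∎

Let $\mathcal C_0$ be the machine with no coordinates, with $\Phi=1$ and $\tau=2$. Let $\mathcal C_{i+1}$ be the reset of all coordinates of $\mathcal C_i$, with new parameters $9\Phi$ and $t_1+2\tau$. By induction, the flow of $\mathcal C_i$ from $0$ is at rest at its time $\tau$.

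Write $a_1,b_1$ for the coordinates of $\mathcal C_1$. Its flow from $0$ has two windows of unit length:

- a *free* window $[1,2]$, in which all inequalities containing $b_1$ have slack at least $1$;
- a *contact* window $[t_1+1,t_1+2]$, in which this holds except for $a_1+b_1\le\ell'$, and $\dot b_1=2$ although the force on $b_1$ is $6$.

By Lemma 5, each reset plays all windows twice and preserves these properties. Thus $\mathcal C_d$, started at $0$, has $2^d$ windows that are alternately free and contact. By parts 1 and 3, so does $\mathcal C_{d+1}$ from any state whose two newest coordinates vanish.

### C.2 Machines as transport problems

Let $(P,F)$ be a machine with bounded $P$. Rows and columns share an index set of size $n$ that contains the *literals* $\pm1,\dots,\pm N$. Extend vectors $x\in\mathbb R^N$ by $x_{-i}=-x_i$, and by zero on other indices.

Literals have mass $1$, and $g=F\oplus F$. The symmetric cost $C^0$ is as follows.

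- The *antidiagonal* entries $(\alpha,-\alpha)$ have cost $0$.
- An inequality $x_\alpha+x_\beta\le\gamma$ gives $C^0_{\alpha\beta}=\gamma$, and $x_\alpha\le\gamma$ gives $C^0_{\alpha\alpha}=2\gamma$. Among duplicates we keep the strongest.
- All unspecified entries equal an integer $\kappa$ that exceeds these costs and $1+2\max_P\|x\|_\infty$.

In the *machine instance*, there are no other indices and $c=0$.

In the *joint instance*, the nodes and arcs of Appendix B.2 are also indices. They keep their masses, except that node $1$ gains one unit. The entry joining node $1$ to itself has cost zero. So do the entries joining an arc to its endpoints, in both orders. The matrix $c$ of Appendix B.1 is extended symmetrically, with zeros elsewhere.

**Lemma 6.** *In either instance, every symmetric $S\in\mathcal D^0$ equals $C^0-x\oplus x$ for some $x\in P$. From every symmetric pair in $\mathcal P^0\times\mathcal D^0$, the machine flow, together with the network flow if present, gives a guide.*

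*Proof.* Write $S=C^0-\mu\oplus\mu$. One optimal plan has ones on the antidiagonal and, in the joint instance, a one on the loop at node $1$ and all arcs half charged. Complementarity forces $\mu_{-\alpha}=-\mu_\alpha$ on literals. It also forces $\mu=0$ at node $1$, and hence on the whole network. This proves the first claim.

A strictly feasible point of $P$ gives an optimal slack that is positive in all literal rows off the antidiagonal. Every symmetric optimal plan therefore consists of the antidiagonal and, if present, the loop, a network plan and its transpose.

Let $S(t)=C^0-x(t)\oplus x(t)$, with $x(t)$ the machine flow. We build $\xi$ from its multipliers.

- For a multiplier $\lambda$ on $x_\alpha+x_\beta\le\gamma$, add $2n\lambda$ at $(\alpha,\beta)$ and $(\beta,\alpha)$. Subtract $n\lambda$ at the four antidiagonal entries involving $\pm\alpha,\pm\beta$.
- For a multiplier $\lambda$ on $x_\alpha\le\gamma$, add $2n\lambda$ at $(\alpha,\alpha)$. Subtract $n\lambda$ at $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$.

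The row and column sums of $\xi$ are $n(F-\dot x)$. Hence $\Pi^\perp(\xi-g)=-\dot x\oplus\dot x=\dot S$.

In the machine instance, take $s=0$. In the joint instance, normalize $\pi_1=0$ and take $s=c+\dot X+\mu\oplus\mu$. Here $\mu$ is $2\pi$ on nodes, the vector $\nu$ of Appendix B.1 on arcs, and zero on literals. Then $s$ vanishes on the loop and on the literal block, and it has its earlier values at the endpoints of arcs. Everywhere else, $S\ge1$ and $X=\xi=0$. Nonnegativity and complementarity follow for small $\eta$. ∎

### C.3 Completing the proof

Use the joint instance for $\mathcal C_{d+1}$. It has $n=3+(6d+4)+4(d+1)=10d+11$ indices, and $g$ is integral.

Transposition and the exchange of nodes $1$ and $2$ are symmetries that preserve $(p,q)$. Changing the sign of either of the two newest machine coordinates is also a symmetry. By Proposition 1 and Lemma 6, DROT tracks a guide in which the network starts as in Appendix B.2 and those two coordinates start at zero. Both flows therefore have $2^d$ windows. We distinguish two cases by the unnormalized penalty.

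*Case $\rho\le1$.* The tracking error is $\lesssim\eta^{1/3}$. The state of level $1$ alternates between consecutive network windows. In state 1, the entry $(2,D_1)$ of $[W_k]_+$ is positive.

Suppose it were positive throughout a window in state 0. Let $G$ be the alternating $\pm1$ matrix on the $2\times2$ submatrix used in Appendix B.3, with $+1$ at $(2,D_1)$. All four entries of $W_k$ would be positive, so (2) would give
$$
\langle G,W_{k+1}-W_k\rangle=-\rho\langle G,C\rangle=-2\rho\eta\varphi_1 .
$$
Over the window, $\langle G,W_k\rangle$ would drop by more than $1$. But $\langle G,X(t)\rangle$ is constant there and $\langle G,S(t')\rangle=0$, which contradicts tracking. The entry is thus zero at least once in each such window.

*Case $\rho>1$.* The tracking error is $\lesssim\rho\eta^{1/3}$, so $W_k$ is negative wherever $S(t')\ge1$. The entry $(a_1,b_1)$ of $[W_k]_+$ is therefore zero in free windows.

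Suppose it were zero throughout a contact window. Let $G=e\oplus e$, where $e$ is the extended unit vector of the coordinate $b_1$. The matrix $W_k$ is symmetric, so $[W_k]_+$ would vanish on the support of $G$. By (2),
$$
\langle G,W_{k+1}-W_k\rangle=\eta\langle G,F\oplus F\rangle=24n\eta .
$$
The window has $\rho/\eta$ steps, up to rounding, so the total increase would be about $24n\rho$. Along the guide it is about $4n\rho\,\dot b_1=8n\rho$. This again contradicts tracking.

In both cases, one fixed entry switches between zero and positive at least $2^d-1$ times. All parameters have polynomially many bits. ∎

## D Proof of Theorem 3

Let $\psi_0(\sigma_1,\dots,\sigma_d)$ be a formula in disjunctive normal form with $J\ge1$ nonempty terms. For $\sigma=(\sigma_{i+2},\dots,\sigma_d)$, define
$$
\psi_{i+1}(\sigma)=\neg\psi_i(0,\sigma)\vee\neg\psi_i(1,\sigma).
$$
For odd $d$, we have $\psi_d=\exists\sigma_d\forall\sigma_{d-1}\cdots\exists\sigma_1\,\neg\psi_0$. Deciding such formulas is PSPACE-complete [21], so we may assume $\psi=\psi_d$.

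### D.1 Evaluating the formula

Our machines contain coordinates $y_1,\dots,y_d$ with $y_l\le2$. For a partial assignment $\sigma$, the machine $\mathcal M[\sigma]$ has the extra inequalities $y_l\le1$ for all $l$ with $\sigma_l=0$.

We say that $\mathcal M$ *evaluates* $\psi_i$, with output $o$, time $\tau\ge1$ and height $h\in(0,1]$, if the following holds. For every $\sigma=(\sigma_{i+1},\dots,\sigma_d)$, the flow of $\mathcal M[\sigma]$ from $0$ is at rest at time $\tau$, with $o=h\psi_i(\sigma)$.

**The unquantified formula.** Give each $y_l$ the force $J+1$. Term $j$ has a coordinate $z_j$ of force $1$, with $z_j-o\le2$. Add $z_j-y_l\le1$ if the term contains $\sigma_l$, and $z_j+y_l\le4$ if it contains $\neg\sigma_l$.

By time $1$, we have $y_l=1+\sigma_l$. It stays there, since the terms exert a total force of at most $J$ on it. The bound on $z_j$ is then $3$ if the term is true and $2$ otherwise. All $z_j$ reach $2$ at time $2$. If $k\ge1$ terms are true, they push $o$ from $0$ to $1$ at speed $k/(k+1)$. This machine evaluates $\psi_0$ with $\tau=4$ and $h=1$.

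**Negation.** Suppose $\mathcal M$ evaluates $\psi_i$. Let $\Phi=\|F\|_1$ and $\theta=\Phi\tau+h$. The machine $\tilde{\mathcal M}$ has new coordinates $w_1,w_2,o'$, with forces $1,1,0$, and the inequalities
$$
w_1-o\le\theta-h,\qquad w_1+w_2\le2\theta,\qquad w_2-o'\le\theta,\qquad w_2\le\theta+h/4 .
$$
Start $\tilde{\mathcal M}[\sigma]$ with $o'\in\{0,h/4\}$ and all other coordinates zero. Until time $\theta-h\ge\tau$, the old machine runs undisturbed and $w_1=w_2=t$. Once it is at rest, the multipliers of its inequalities containing $o$ vanish. Increasing $o$ therefore leaves the other old coordinates at rest.

- If $\psi_i(\sigma)=1$, then $o=h$. Both $w_1$ and $w_2$ reach $\theta$ and stop. The value $o'$ is unchanged, and all other coordinates are at most $\theta$ in absolute value.
- If $\psi_i(\sigma)=0$, then $w_1$ drags $o$ at speed $1/2$. At time $\theta$, we have $w_1=\theta-h/2$ and $w_2=\theta$. Now $w_2$ moves to $\theta+h/4$, at speed $1/2$ if it drags $o'$ and at speed $1$ otherwise. The flow stops at time $\theta+h/2$, with $o'=h/4$.

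In both cases, the final state is held by the multiplier $1$ on $w_1+w_2\le2\theta$. Thus the flow is at rest at time $\tilde\tau=\theta+1$, and it has performed the update
$$
o'\leftarrow\max\{o',\tfrac h4\,\neg\psi_i(\sigma)\}. \tag{8}
$$

**Quantification.** Reset all coordinates of $\tilde{\mathcal M}$ except the output $o'$, with parameters $\tilde\Phi=\Phi+2$ and $\tilde\tau$. Let $\tilde N$ be the dimension of $\tilde{\mathcal M}$, and put $\Lambda=\tilde N!\,\tilde\Phi$. Add a coordinate $\chi$ of force $\Lambda$, with
$$
\chi\le\Lambda t_1,\qquad y_{i+1}+\chi\le\Lambda t_1+1. \tag{9}
$$

**Lemma 7.** *The resulting machine evaluates $\psi_{i+1}$, with output $o'$, time $t_1+2\tilde\tau$ and height $h/4$.*

*Proof.* Fix $\sigma=(\sigma_{i+2},\dots,\sigma_d)$. The free motion $\chi=\Lambda t$ satisfies (9) until $t_1$, because $y_{i+1}\le2$ always and $y_{i+1}=0$ on $[t_1-1,t_1]$. By Lemma 5(2), we first see a run of $\tilde{\mathcal M}[1,\sigma]$. It ends with $o'=\frac h4\neg\psi_i(1,\sigma)$.

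We claim that $o'$ keeps this value until $t_1$. It can increase only while $o'=w_2-\theta$, so it never exceeds $h/4$. It remains to treat the case where the first run ends with $o'=0$.

In that case, all coordinates of $\tilde{\mathcal M}$ are at most $\theta$ in absolute value. They stay at rest until $a=\ell-\theta$. At that moment they maximize $\langle\tilde F,x\rangle$ over the polyhedron of $\tilde{\mathcal M}[1,\sigma]$. Since $\langle\tilde F,x\rangle+2\tilde\Phi a$ is nondecreasing until $t_1$, we retain $a\ge\ell-\theta$. The reset constraint then gives $w_2\le\theta$, so $o'$ stays zero.

From time $t_1$ on, keep $\chi=\Lambda t_1$ and use the trajectory of Lemma 5(3) for $\tilde{\mathcal M}[0,\sigma]$. By Lemma 1, its multiplier $\lambda$ on $y_{i+1}\le1$ is at most $\Lambda$. Put $\lambda$ on the second inequality in (9) and $\Lambda-\lambda$ on the first. This verifies that the trajectory is the flow. A second application of (8) gives $o'=\frac h4\psi_{i+1}(\sigma)$. ∎

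Each variable adds six coordinates. It increases $\log\Phi$ by $O(\tilde N\log\tilde N)$ and $\log\tau$ by $O(\log\Phi+\log\tilde N)$, and it divides $h$ by $4$. A machine that evaluates $\psi_d$ can therefore be constructed in polynomial time.

### D.2 Turning the answer into a running time

Apply the negation once more to this machine, but give $o'$ the force $-\zeta$ and add $o'\ge0$. Here $1/\zeta\ge2$ is an integer chosen below.

If $\psi$ is true, the flow from $0$ stops at time $\theta$, as before.

If $\psi$ is false, then from time $\theta$ the coordinates $w_2,o'$ move at speed $(1-\zeta)/2$. The inequality $w_1+w_2\le2\theta$ becomes tight at time $\theta+h/(2-\zeta)$, when
$$
o'=\frac{h(1-\zeta)}{2(2-\zeta)}\in[h/6,h/4).
$$
Afterwards, $w_1,o$ increase and $w_2,o'$ decrease at speed $\zeta/4$, until the flow stops at $o'=0$. During this motion, the multipliers on the first three negation inequalities are $\zeta/4$, $1-\zeta/2$ and $3\zeta/4$. All coordinates stay within $\theta+1$ in absolute value.

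Finally, reset all coordinates, with parameters $\Phi+3$ and $\theta+1$. The polyhedron is now bounded, and we take its machine instance. Let $t_\star=t_1+2(\theta+1)$. By Lemma 5, the flow from any state with $a=b=0$ behaves as follows.

- If $\psi$ is true, it is at rest at time $t_\star$.
- If $\psi$ is false, then $o'\ge h/6-h/16\ge h/10$ on $[t_\star,h/(4\zeta)]$, and eventually $o'=0$.

The base instance and $t_\star$ do not depend on $\zeta$, and $\|g\|$ is bounded uniformly in $\zeta$. We fix $\Gamma$ independently of $\zeta$, with $\log\Gamma\le L+\operatorname{poly}(|\psi|)$.

The unnormalized penalty satisfies $1\lesssim\rho\lesssim1$. Transposition and the sign changes of $a$ and $b$ are symmetries. By Proposition 1 and Lemma 6, DROT tracks one of the flows just described, with error $\lesssim\eta^{1/3}$.

### D.3 The gap

*Suppose $\psi$ is true.* The final guide point is a fixed point of $T$, so $d_k\lesssim\eta^{1/3}$ after $\lesssim1/\eta$ steps. Lemma 2 applies with $\omega\gtrsim\eta\zeta$. If $\eta^{1/3}\le\zeta$, there is therefore $K_1\lesssim1/\eta$ such that $d_{k+1}\le(1-1/H)d_k$ for all $k\ge K_1$.

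We also have $d_0\lesssim1$. The matrix $[W_0]_+=[pq^\top/M-\rho C]_+$ falls short of the total mass $M$ by $\gtrsim1$, so $\|R(W_0)\|\gtrsim1$. By (3), $d_1\le(1-\delta)d_0$ for some $\delta$ with $1\lesssim\delta\le1/H$. Consequently, for all $k\ge1$,
$$
d_k\le d_0(1-\delta)^{\max\{1,\,k-K_1\}}\le d_0(1-\delta)^{k/(K_1+1)}.
$$
Hence $1/(1-r^\star)\le(K_1+1)/\delta\lesssim1/\eta$.

*Suppose $\psi$ is false.* Let $k=k_0+\lfloor\rho h/(4\zeta\eta)\rfloor$. For small $\zeta$, its guide time lies in $[t_\star,h/(4\zeta)]$. The entry $(o',o')$ of $\rho S$ subsequently changes by at least $\rho h/5$. On the other hand, all later iterates lie within $2d_k$ of $W_k$, by nonexpansiveness. Tracking thus gives $d_k\ge\rho h/20\gtrsim1$, and
$$
1-r^\star\le\frac{\ln(d_0/d_k)}{k}\lesssim\zeta\eta .
$$

Choose a rational $\epsilon\gtrsim1$ such that $2\epsilon<\rho h/(20M)$ over the whole range of penalties. After normalization, $N_\epsilon\lesssim1/\eta$ in the true case and $N_{2\epsilon}\gtrsim1/(\zeta\eta)$ in the false case.

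There is thus an absolute integer $c_1$ such that both quantities in the theorem are at most $\Gamma^{c_1}/\eta$ in the true case, and at least $\Gamma^{-c_1}/(\zeta\eta)$ in the false case. Take $1/\zeta$ to be a large constant power of $\Gamma$, at least $\Gamma^{2c_1+1}$. Then take $1/\eta$ to be a sufficiently larger one, and set $K=\Gamma^{c_1}/\eta$. The gap is at least $\Gamma\ge2^L$, and the total bit size is $O(n^2\log\Gamma)$. ∎
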